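# Recognizing Welldefined Decision Scenarios in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial influence diagram leaves the order of some decisions and observations open. It is welldefined if, whatever the probabilities and utilities, every completion of the order gives the same maximum expected utility. The characterization in [Nielsen and Jensen, 1999] asks whether some chance variable is significant for some decision, and it ranges over all completions. We give a necessary and sufficient condition that refers to no completion and can be checked in at most cubic time. When the condition holds, a single strategy is optimal for every completion, and choosing the order adaptively cannot improve on it.

We also show that every influence diagram has a unique weakest welldefined relaxation of its temporal order, and we describe all minimal repairs of an ambiguous diagram. Finally, deciding welldefinedness is P-complete, whereas deciding whether a given variable is significant for a given decision is NP-complete.

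## 1 INTRODUCTION

An *influence diagram* (ID) prescribes the sequence in which decisions are taken and observations are made. A modeller often knows only part of this sequence, and an evaluation algorithm benefits from any freedom that is left. *Partial influence diagrams* (PIDs) were introduced in [Nielsen and Jensen, 1999] for these reasons. The basic question about a PID is whether the unspecified part of the order can affect the solution. If it cannot, the PID is *welldefined*.

Nielsen and Jensen show that a PID is welldefined exactly when no chance variable is *significant* for a decision, and they give graphical rules for significance. The rules are applied to a total order extending the given partial order, and there may be exponentially many of these. Their completeness argument generalizes from examples, and [van Merwijk et al., 2022] later proved a complete criterion for the value of an observation under a fixed information structure. This settles the test for each total order, but the search through the orders remains. The relevance analysis in [Jensen and Vomlelová, 2002] likewise examines all the orders in which the future may be carried out.

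In this paper we remove the search. Three closure rules attach a set of chance variables to each decision, and the PID is welldefined if and only if each set precedes its decision (Theorem 1). The same condition yields one strategy that is optimal even when the order may be chosen in response to the observations. The sets also identify exactly which temporal constraints of an ID can be dropped (Theorem 2), and hence which constraints must be added to an ambiguous PID.

The test is polynomial, and the problem it solves is P-complete (Theorem 3). A test that determines the significance of each pair cannot be polynomial unless P = NP, because significance is NP-complete (Theorem 4).

Section 2 fixes the notation. Section 3 discusses the existing tests, states the rules and proves the characterization. Section 4 contains the algorithm and the complexity results.

## 2 INFLUENCE DIAGRAMS

Let $G$ be a directed acyclic graph whose nodes are *chance variables* $\mathcal U_C$, *decisions* $\mathcal U_D$ and *value nodes*. Value nodes have no children. We express information by an order rather than by arcs, so decisions have no parents in $G$. Ancestors and descendants refer to $G$ unless another graph is named. For $S\subseteq\mathcal U_C$, let $\mathrm{dec}(S)$ be the set of decisions with a descendant in $S$.

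**Definition 1.** A *temporal order* is a strict partial order $\prec$ on $\mathcal U_C\cup\mathcal U_D$ in which each decision precedes its chance descendants. A *PID* is a pair $(G,\prec)$. A total order extending $\prec$ is *admissible*. An *ID* is a PID whose order is total.

The partial orders that [Nielsen and Jensen, 1999] derive from informational arcs are temporal orders. A variable that is never observed succeeds all decisions. Two distinct variables unrelated by $\prec$ are *incompatible*. For a decision $D$ put

$$L_\prec(D)=\{X\in\mathcal U_C: X\prec D\},\qquad M_\prec(D)=\{X\in\mathcal U_C: D\not\prec X\}.$$

These are the least and the most that can have been observed when $D$ is taken. Each is attained by an admissible order, obtained by placing $D$ as early or as late as possible. For a total order the two sets coincide. We omit subscripts when the order is clear.

### 2.1 EVALUATION

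A *realization* consists of finite state spaces, a conditional probability table for each chance variable, and a utility function $\psi$ of the parents of each value node. The total utility is the sum of the utility functions. For a configuration $a$ of all decisions, the product of the tables is a distribution $P_a$ on the chance variables. Its marginal on $S$ depends on $a$ only through $\mathrm{dec}(S)$.

As in [Jensen and Vomlelová, 2002], we let a strategy choose the order as it goes along.

**Definition 2.** A *strategy* $\sigma$ is a tree of histories, with the empty history at the root. At an incomplete history it selects a new variable whose $\prec$-predecessors are all in the history. A chance variable gives one child for each state, and a decision gives one child carrying the chosen action. A leaf is a complete configuration $(x,a)$ and has probability $P_a(x)$.

We write $\mathrm{EU}(\sigma)$ for the expected total utility, and $\mathrm{MEU}_<$ for its maximum over the strategies that always follow the admissible order $<$. The latter is the usual value of the ID $(G,<)$. Randomizing cannot raise it.

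**Lemma 1.** *Let a node of $\sigma$ have observations $x_O$ and actions $a_F$, and let $\mathrm{dec}(S)\subseteq F$. For every $a$ extending $a_F$,*

$$\Pr\nolimits_\sigma(\text{the node is reached and }X_S=s)=P_a(X_O=x_O,\ X_S=s).$$

*Proof.* Since $\mathrm{dec}(O\cup S)\subseteq F$, the right side does not depend on the extension. The identity holds at the leaves. It passes to a parent unchanged at a decision, and by summation at an observation. □

In particular, the leaf probabilities sum to one.

A *plan* is a family of functions $\delta_D$, one for each decision, where $\delta_D$ maps the states of some variables in $L(D)$ to an action for $D$. A plan can be carried out under every admissible order. Its leaves are always $(x,\delta(x))$, so its expected utility does not depend on the order.

### 2.2 SEPARATION

We use the standard formulation of d-separation by walks, which may repeat nodes and may have length zero. An inner occurrence of a node is a *collider* if both of its arcs on the walk point to it. A walk is *$Z$-active* if its colliders are in $Z$ and all its other occurrences, including the ends, are outside $Z$. We write $S\perp O\mid Z$ if no $Z$-active walk joins $S$ to $O$. This implies $S\cap O\subseteq Z$.

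Unless stated otherwise, walks lie in the subgraph of $G$ induced by $\mathcal U_C$. Separation then implies conditional independence under every $P_a$ [Geiger et al., 1990].

For $O\subseteq\mathcal U_C$, an *$O$-probe* is a walk ending in $O$ on which each occurrence before the last is in $O$ if and only if it is a collider. Let $\partial_O(S)$ be the set of last nodes of the $O$-probes starting in $S$. These are the observed nodes visited by Bayes-ball [Shachter, 1998]. Note that $\partial_O$ distributes over unions, and that $\partial_O(\{Y\})=\{Y\}$ for $Y\in O$. We record two familiar properties.

**Lemma 2.** *Let $Z\subseteq O$.*

*(i) $S\perp O\mid Z$ if and only if $\partial_O(S)\subseteq Z$.*

*(ii) If $\partial_O(S)\subseteq Z$, then $\partial_Z(S)=\partial_O(S)$.*

*Proof.* A walk from $S$ whose only occurrence in $O\setminus Z$ is the last is $Z$-active exactly when it is an $O$-probe. Cutting walks at their first occurrence in $O\setminus Z$ therefore gives (i). Under the hypothesis of (ii), the same cut shows that neither an $O$-probe nor a $Z$-probe from $S$ meets $O\setminus Z$. The two kinds of probe then coincide. □

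## 3 CHARACTERIZING WELLDEFINED DIAGRAMS

### 3.1 SIGNIFICANT VARIABLES AND EXISTING TESTS

We compare solutions by their expected utility, which is the convention made explicit in [Nielsen and Jensen, 2000].

**Definition 3.** A PID is *welldefined* if, in each realization, $\mathrm{MEU}_<$ is the same for all admissible orders. A chance variable $A$ incompatible with a decision $D$ is *significant* for $D$ if there are a realization and an admissible order, with $A$ immediately before $D$, such that exchanging $A$ and $D$ changes the maximum expected utility.

For a single total order $<$, observations can be tested by the reduction of [Nilsson and Lauritzen, 2000]. Let $\mathrm{pred}(D)$ consist of all variables before $D$, and let $H$ be $G$ with arcs added from $\mathrm{pred}(D)$ to each decision $D$. Every variable that descends from $D$ in $H$ comes after $D$, so $H$ is acyclic.

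In the current graph, let $R(D)$ be the set of value nodes descending from $D$, and let $\mathrm{fa}(D)$ consist of $D$ and its parents. An arc $X\to D$ is *nonrequisite* if $\{X\}\perp R(D)\mid \mathrm{fa}(D)\setminus\{X\}$ in that graph. Deleting nonrequisite arcs one at a time, until none is left, turns $H$ into its *minimal reduction* $H^*$. We use the following result, which is proved for all soluble graphs and thus covers the no-forgetting graph $H$.

**Fact** ([van Merwijk et al., 2022], Theorem 7). *Let $X$ be a chance variable such that $X\to D$ is in $H^*$. When each decision is a function of its parents, there is a realization in which deleting this one arc from $H$ strictly lowers the maximum expected utility.*

(That paper allows random utilities and randomized decisions. The former can be replaced by their conditional means, and the latter do not change the maximum.)

The difficulty in passing to PIDs is that $H^*$ varies with the order even when the PID is welldefined. Exchanging two neighbouring decisions never changes the value, but it can change both their parents in $H^*$ and their sets $R(D)$. We need a description that is unaffected by such exchanges.

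### 3.2 BASES AND TARGETS - AN EXAMPLE AND THREE RULES

**Example 1.** Consider a chance variable $A$ without parents, decisions $D$ and $E$, and utility functions $\psi_1(D,E)$ and $\psi_2(E,A)$. Let all variables be binary and let $A$ be uniform. Let $\psi_1$ pay 1 if $D=E$, and let $\psi_2$ pay 2 if $E=A$, with payment 0 otherwise. The six orders have the following values.

| Orders | MEU |
|---|---|
| $DEA,\ EDA,\ EAD$ | 2 |
| $DAE$ | 2.5 |
| $ADE,\ AED$ | 3 |

Under $AED$, the only parent of $D$ in $H^*$ is $E$. Nevertheless the action at $D$ depends on $A$, and the dependence becomes direct under $ADE$. □

The example suggests that decisions which interact should pool the chance variables they depend on. We give each decision $D$ a *basis* $I(D)\subseteq\mathcal U_C$, on which its action may depend, and a *target* $T(D)\subseteq\mathcal U_C$, about which it needs to be informed.

**Definition 4.** Decisions $D$ and $E$ are *linked* under $I$ if at least one of the following holds:

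- $D=E$.
- Some value node descends from both.
- $D\in\mathrm{dec}(I(E))$ or $E\in\mathrm{dec}(I(D))$.

**Rule 1.** *If a value node descends from $D$, its chance parents belong to $T(D)$.*

**Rule 2.** *If $D$ and $E$ are linked, then $I(E)\subseteq T(D)$.*

**Rule 3.** *$\partial_{M(D)}(T(D))\subseteq I(D)$.*

We take the least sets obeying these rules. Formally, for any assignment $I$ of sets to decisions, let $T_I(D)$ be the least set obeying Rules 1 and 2, and put

$$\Phi_\prec(I)(D)=\partial_{M_\prec(D)}(T_I(D)).$$

The map $\Phi_\prec$ is monotone under componentwise inclusion. Iterating it from the empty sets gives its least fixed point $I_\prec$, and

$$\Phi_\prec(J)\subseteq J\quad\Longrightarrow\quad I_\prec\subseteq J. \tag{1}$$

For $I=I_\prec$ we have $I(D)\subseteq M(D)$, and Lemma 2(i) gives

$$T_I(D)\perp M(D)\mid I(D),\qquad\text{hence}\qquad T_I(D)\cap M(D)\subseteq I(D). \tag{2}$$

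The order enters only through the sets $M(D)$. In a total order, these are unchanged by exchanging two neighbours of the same type.

**Lemma 3.** *If temporal orders $\prec$ and $\prec'$ satisfy $I_\prec(D)\subseteq M_{\prec'}(D)\subseteq M_\prec(D)$ for all $D$, then $I_{\prec'}=I_\prec$.*

*Proof.* Each iterate $I$ of $\Phi_\prec$ satisfies $\Phi_\prec(I)\subseteq I_\prec$. Lemma 2(ii) then gives $\Phi_{\prec'}(I)=\Phi_\prec(I)$, so the two sequences of iterates agree. □

### 3.3 A COMMON OPTIMAL STRATEGY

In this subsection we fix a realization, write $I=I_\prec$ and $T=T_I$, and assume that

$$I(D)\subseteq L(D)\quad\text{for every decision }D. \tag{3}$$

We construct an optimal plan by variable elimination with the utility terms kept apart, as in lazy evaluation [Madsen and Jensen, 1999]. Our elimination follows the inclusions between the bases, and each step has to be valid for all strategies at once.

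For a set $N$ of decisions, let $I(N)$ be the union of their bases. If $J$ is the basis of some decision, put

$$B(J)=\{E: I(E)=J\},\qquad K(J)=\{E: I(E)\subseteq J\subseteq T(E)\}.$$

Each decision is linked to itself, so $B(J)\subseteq K(J)$. Moreover,

$$\mathrm{dec}(J)\subseteq K(J)\setminus B(J). \tag{4}$$

To see this, let $J=I(D)$ and let $E$ have a descendant $Y\in J$. Then $E$ and $D$ are linked, so $J\subseteq T(E)$ and $I(E)\subseteq T(D)$. By (3) we have $E\prec Y\prec D$ and $I(E)\subseteq L(E)\subseteq M(D)$, so (2) gives $I(E)\subseteq J$. The inclusion is strict because $Y\notin L(E)$.

**Definition 5.** A *term* is a function $\phi(x_S,a_N)$, together with the sets $S\subseteq\mathcal U_C$ and $N\subseteq\mathcal U_D$, such that $\mathrm{dec}(S)\subseteq N$ and $S\cup I(N)\subseteq T(D)$ for all $D\in N$.

By Rules 1 and 2, a utility function is a term if we take $S$ to be its chance parents and $N$ its decision ancestors. A term with $N=\emptyset$ has the same expectation under all strategies, by Lemma 1 at the root.

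**Lemma 4.** *Let $\phi$ be a term with $N\ne\emptyset$, and put $J=I(N)$. Then $J$ is the basis of a member of $N$, and there is a function $\bar\phi(x_J,a_{K(J)})$ such that $\mathbb E_\sigma\phi=\mathbb E_\sigma\bar\phi$ for every strategy $\sigma$.*

*Proof.* Let $\bar\phi(x_J,a)$ be the expectation of $\phi(X_S,a_N)$ under $P_a$ given $X_J=x_J$, or zero if this event has probability zero. It depends on $a$ only through $N\cup\mathrm{dec}(J)$.

Consider a node of a strategy $\sigma$ at which the last outstanding decision of $N$, say $D$, has just been taken. Let $(x_O,a_F)$ be its history. All of $N$ has been decided, so (3) gives $J\subseteq O$. Also $O\subseteq M(D)$. By (2),

$$J\subseteq T(D)\cap M(D)\subseteq I(D)\subseteq J.$$

Thus $J=I(D)$, whichever member of $N$ came last. Definition 5 and (4) now give $N\cup\mathrm{dec}(J)\subseteq K(J)$.

Since $S\subseteq T(D)$, (2) also gives $S\perp O\mid J$. Suppose the node is reached with positive probability. By Lemma 1, the conditional expectation of $\phi$ at the node is its expectation under $P_a$ given $x_O$, for any $a$ extending $a_F$. By the separation, this equals $\bar\phi(x_J,a)$. The value of $\bar\phi$ is the same at all leaves below the node, since $J\subseteq O$ and $N\cup\mathrm{dec}(J)\subseteq F$. Every branch of $\sigma$ contains exactly one such node, so averaging over these nodes completes the proof. □

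**Proposition 1.** *If (3) holds, some plan in which each $\delta_D$ depends only on $I(D)$ is optimal among all strategies.*

*Proof.* Keep a bucket for each distinct basis, and a constant $\kappa$ that is initially zero. To *file* a term, add its expectation to $\kappa$ if $N=\emptyset$, and otherwise put $\bar\phi$ in the bucket $I(N)$. Begin by filing the utility functions.

Process the buckets in order of non-increasing $|J|$. Let $U_J(x_J,a_{K(J)})$ be the sum of the functions in bucket $J$, and let

$$\rho_J=\max_{a_{B(J)}}U_J.$$

By (4) and the definition of $K(J)$, the function $\rho_J$ is a term with $S=J$ and $N=K(J)\setminus B(J)$. File it. Every member of this $N$ has a basis strictly contained in $J$. So by Lemma 4, the term goes to $\kappa$ or to a bucket that has not yet been processed.

Filing preserves expectations under every strategy. When all buckets have been processed, we therefore have

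$$\mathrm{EU}(\sigma)=\kappa-\sum_J\mathbb E_\sigma[\rho_J-U_J]\le\kappa\qquad\text{for every }\sigma.$$

Define the plan in order of non-decreasing $|J|$. When $J$ is reached, the actions of $K(J)\setminus B(J)$ are already functions of $x_J$. Substitute them in $U_J$ and, for each $x_J$, choose the actions of $B(J)$ to maximize the result. By (3) this defines a plan. Under it $U_J=\rho_J$ for all $J$, so it attains $\kappa$. □

### 3.4 EXCHANGING AN OBSERVATION AND A DECISION

A basis can be larger than the set of chance parents in the minimal reduction, as happens for $D$ under $AED$ in Example 1. For the observation immediately before the decision, however, membership in the basis is an exact test.

**Proposition 2.** *Let $<$ be a total temporal order in which the chance variable $A$ immediately precedes the decision $D_0$. Exchanging the two changes the maximum expected utility in some realization if and only if $A\in I_<(D_0)$.*

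*Proof.* The exchange deletes the single arc $A\to D_0$ from $H$, so it cannot raise the value. Condition (3) holds for every total order. If $A\notin I_<(D_0)$, the optimal plan of Proposition 1 can still be carried out after the exchange, and the value is unchanged.

For the converse, by the Fact it suffices to show that $A\in I_<(D_0)$ forces $A\to D_0$ to be in $H^*$. We first note that every decision $D$ satisfies

$$\mathrm{pred}(D)\perp R(D)\mid\mathrm{fa}(D)\quad\text{in }H^*. \tag{5}$$

This is trivial in $H$, and it is preserved when a nonrequisite arc $X\to D$ is deleted. Indeed, the contraction property of d-separation gives $\mathrm{pred}(D)\perp R(D)\mid\mathrm{fa}(D)\setminus\{X\}$ before the deletion. The deletion preserves all separations and can only shrink the sets $R(\cdot)$. From now on, $R$ and $\mathrm{fa}$ refer to $H^*$.

Say that a variable $Y\neq D$ *bypasses* $D$ if $H^*$ has a directed path from $Y$ to $R(D)$ on which no node after $Y$ lies in $\mathrm{pred}(D)\cup\{D\}$. We need three observations.

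(a) *If $Y\in\mathrm{pred}(D)$ bypasses $D$, then $Y\in\mathrm{fa}(D)$.* Otherwise the path contradicts (5).

(b) *If a chance variable $Y$ bypasses $D$, then $\partial_{M(D)}(\{Y\})\subseteq\mathrm{fa}(D)$.* For $Y\in M(D)$ this is (a). Otherwise put $Z=\mathrm{fa}(D)\cap\mathcal U_C$. A $Z$-active walk through chance variables from $M(D)$ to $Y$, followed by the directed path, would be $\mathrm{fa}(D)$-active in $H^*$, contrary to (5). Now apply Lemma 2(i).

(c) *If $F<D$ are decisions and $R(F)\cap R(D)\neq\emptyset$, then $F$ is an ancestor of $D$ in $H^*$.* On a directed path from $F$ to a common value node, take the last node in $\mathrm{pred}(D)\cup\{D\}$. It is either $D$ or, by (a), a parent of $D$.

Let $J(D)$ consist of the chance parents of $D$ and of its decision ancestors, with parents and ancestors taken in $H^*$. Then $J(D)\subseteq M(D)$. We claim that $\Phi_<(J)\subseteq J$, that is, $\partial_{M(D)}(\{Y\})\subseteq J(D)$ for each $Y\in T_J(D)$. This is immediate if $Y\in J(D)$, and it follows from (b) if $Y$ bypasses $D$. We show that one of these alternatives always holds.

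If $Y$ is supplied by Rule 1, it bypasses $D$ by a single arc. Otherwise $Y\in J(E)$ for some $E$ linked to $D$ under $J$, and we may assume $E\ne D$. Then $R(E)\cap R(D)\neq\emptyset$. This is clear if a value node descends from both in $G$. In the remaining case, one of the two decisions has a descendant in the $J$-set of the other, and so is its ancestor in $H^*$. The second decision then has a parent in $H^*$. Its set $R$ is thus nonempty, since otherwise all arcs into it would be nonrequisite, and this set is contained in that of the first.

By the definition of $J(E)$, the variable $Y$ is a parent in $H^*$ of a decision $F$ with $R(F)\supseteq R(E)$. So $R(F)$ meets $R(D)$. If $F\le D$, then $Y\in J(D)$ by (c). If $F>D$, then $Y$ bypasses $D$ through $F$. This proves the claim.

By (1), $I_<\subseteq J$. No decision before $D_0$ has $A$ as a parent in $H$. Hence $A\in I_<(D_0)$ implies that $A$ is a parent of $D_0$ itself in $H^*$. □

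### 3.5 THE CHARACTERIZATION

**Theorem 1.** *For a PID $(G,\prec)$ the following are equivalent.*

1. *The PID is welldefined.*
2. *No chance variable is significant for any decision.*
3. *$I_\prec(D)\subseteq L_\prec(D)$ for every decision $D$.*
4. *Every realization has a plan that is optimal among all strategies, including those that choose the order adaptively.*

*In that case the plan may be chosen so that each $\delta_D$ depends only on $I_\prec(D)$, and $I_<=I_\prec$ for every admissible order.*

The equivalence of the first two statements is Theorem 2 of [Nielsen and Jensen, 1999].

*Proof.* The implication $1\Rightarrow2$ is immediate, and $3\Rightarrow4$ is Proposition 1. For $4\Rightarrow1$, the plan can be carried out under each admissible order, so its expected utility equals each $\mathrm{MEU}_<$.

Assume 2. Any admissible order can be sorted into any other by exchanging neighbours on which the two disagree, and all intermediate orders are admissible. An exchange of variables of the same type leaves the bases unchanged. For an exchange of a chance variable $A$ and a decision $D$, let $<$ be the order with $A$ first. Since $A$ is not significant for $D$, Proposition 2 gives $A\notin I_<(D)$. By Lemma 3 the bases are again unchanged. So all admissible orders have the same bases $I$.

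Fix $D$. An admissible order with $M_<(D)=L_\prec(D)$ shows that $I(D)\subseteq L_\prec(D)$. An admissible order with $M_<(D)=M_\prec(D)$ shows that

$$I(D)=\Phi_<(I)(D)=\Phi_\prec(I)(D).$$

Since $D$ was arbitrary, $I$ is a fixed point of $\Phi_\prec$. By (1), $I_\prec\subseteq I$, and 3 follows.

Finally, 3 implies $I_\prec(D)\subseteq M_<(D)\subseteq M_\prec(D)$ for every admissible order, so $I_<=I_\prec$ by Lemma 3. □

We can now determine how far the order of an ID can be relaxed.

**Definition 6.** Let $<$ be a total temporal order and put $I=I_<$. The *core* of $<$ is the transitive closure $\lhd$ of the following relations between chance variables $X$ and decisions $D$:

- $X\lhd D$ if $X\in I(D)$.
- $D\lhd X$ if $X$ descends from $D$, or if $\{X\}\perp T_I(D)\mid I(D)$ fails.

By (2), the core is contained in $<$. It is therefore a temporal order.

**Theorem 2.** *Let $<$ be any admissible order of $(G,\prec)$. The PID is welldefined if and only if $\prec$ contains the core of $<$. Thus the core is the unique weakest welldefined temporal order admitting $<$.*

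*Proof.* Put $I=I_<$. Suppose $\prec$ contains the core. Then $I(D)\subseteq L_\prec(D)$, and each $X\in M_\prec(D)$ is separated from $T_I(D)$ by $I(D)$. Lemma 2(i) gives $\Phi_\prec(I)\subseteq I$. So $I_\prec\subseteq I$ by (1), and statement 3 of Theorem 1 holds.

Conversely, suppose the PID is welldefined. Theorem 1 gives $I=I_\prec$ and $I(D)\subseteq L_\prec(D)$. By (2), a variable that is not separated from $T_I(D)$ by $I(D)$ lies outside $M_\prec(D)$, and so succeeds $D$. Descendants of $D$ succeed it by Definition 1. □

There is an analogous result for aggregate queries. In [Joglekar et al., 2016], the orders equivalent to a given one are characterized by precedence constraints; see also [Abo Khamis et al., 2016]. That setting has a single product of unrestricted factors. It does not account for the further exchanges allowed by additive utilities and normalized probability tables.

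**Corollary 1.** *For an admissible order $<$ of $(G,\prec)$, let $\prec_<$ be the transitive closure of the union of $\prec$ and the core of $<$. The orders $\prec_<$ are exactly the inclusion-minimal welldefined extensions of $\prec$. Each admissible order extends exactly one of them.*

*Proof.* The order $\prec_<$ is contained in $<$ and is welldefined by Theorem 2. By the same theorem, every welldefined extension of $\prec$ that admits $<$ contains $\prec_<$. This proves the first claim. If $<'$ extends $\prec_<$, then Theorem 1 applied to $\prec_<$ gives $I_{<'}=I_<$. The two cores then agree, so $\prec_{<'}$ equals $\prec_<$. □

**Example 2.** In Example 1, the orders in the three rows have the cores

$$E\lhd A,\qquad D\lhd A\lhd E,\qquad A\lhd\{D,E\},$$

respectively. So the PID specifying only $E\prec A$ is welldefined. For the PID specifying only $A\prec E$, Rules 1 and 3 put $A$ in $I(E)$, and Rules 2 and 3 then put it in $I(D)$. Since $A\not\prec D$, this PID is not welldefined. Its two minimal repairs add $D\prec A$ or $A\prec D$. □

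## 4 ALGORITHMS

Let $G$ have $n$ nodes, of which $k\ge1$ are decisions. Let $\prec$ be given as the transitive closure of a directed graph, and let $m$ be the total number of arcs in that graph and in $G$. The hardness proofs below use only orders induced by informational arcs, so they apply to PIDs in the original sense of [Nielsen and Jensen, 1999]. In both proofs, each decision is given a private value node, with that decision as its only parent, to avoid barren nodes.

**Theorem 3.** *The bases can be computed, and welldefinedness decided, in time $O(km+k^2n)$. Deciding welldefinedness is P-complete under logspace reductions.*

*Proof.* Compute $L(D)$, $M(D)$ and the descendants of each decision by graph searches. Apply Rule 1, link each decision to itself, and link the decisions with a common value descendant. This takes time $O(km+k^2n)$. Then handle each of the following events once, in any order.

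- *A variable enters $T(D)$.* Resume from it a search for $M(D)$-probes, and add the nodes of $M(D)$ that are reached to $I(D)$.
- *A variable $X$ enters $I(E)$.* Add $X$ to the targets of the decisions linked to $E$, and link $E$ to each decision ancestor of $X$.
- *Two decisions become linked.* Add the basis of each to the target of the other.

The possible continuations of a probe depend only on its current node and the direction of arrival. We keep the marks on these states between resumptions, so all searches for one decision cost $O(n+m)$ together. There are at most $kn$ events of the second kind, each costing $O(k)$, and at most $k^2$ of the third, each costing $O(n)$. The result is the least family of sets obeying Rules 1–3. It remains to check (3).

For hardness we reduce from the monotone circuit value problem [Goldschlager, 1977]. Write an AND gate $h$ with inputs $u,v$ as the implication $u\wedge v\Rightarrow h$. Write an OR gate as the two implications $u\wedge u\Rightarrow h$ and $v\wedge v\Rightarrow h$. Number the implications so that those concluding a gate precede those using it. Add a last implication, numbered $q$, with the output as both premises and a fresh conclusion.

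For implication $i$, introduce a decision $D_i$ and chance variables $Y_i,Z_i,W_i$. Call $Y_i$ and $Z_i$ *copies* of its two premises. Draw $D_i\to Y_i$ and $Z_i\to W_i$, and draw $V\to W_i$ for each copy $V$ of its conclusion. Such a $V$ has index greater than $i$. Add a decision $D_0$, and a value node whose parents are $D_0$ and all copies of true circuit inputs. Impose

$$D_q\prec\{Y_q,Z_q,W_{q-1}\}\prec D_{q-1}\prec\cdots\prec D_1\prec\{Y_1,Z_1\}\prec D_0$$

by informational arcs from each displayed set to the next decision. Let $W_q$ be observed only by a separate decision $F$. Then

$$M(D_i)=\{W_j:j\ge i\}\cup\{Y_j,Z_j:j>i\},\qquad L(D_i)=M(D_i)\setminus\{W_q\}.$$

The copies of true inputs are in $I_\prec(D_0)$. Suppose $Y_i,Z_i\in I_\prec(D_0)$. Then $D_i$ is linked to $D_0$ and $Z_i\in T(D_i)$. The probes $Z_i\to W_i$ and $Z_i\to W_i\leftarrow V$ put $W_i$ and all copies of the conclusion in $I_\prec(D_i)$, and hence in $I_\prec(D_0)$. By induction, a true output gives $W_q\in I_\prec(D_q)$, and the PID is not welldefined.

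Suppose the output is false. Let $Q$ consist of the copies of true inputs and true gates, together with those $W_i$ whose two premises are true. Then $Q$ is closed under taking chance parents, and $W_q\notin Q$. Put $J(D_i)=Q\cap M(D_i)$ if $i=0$ or $Y_i\in Q$, and let $J$ be empty for the remaining decisions. Those remaining decisions are linked under $J$ only to themselves, and their targets are empty. All other targets lie in $Q$. Since $M(D_0)=\mathcal U_C$, we have $\Phi_\prec(J)(D_0)\subseteq Q$.

Now let $Y_i\in Q$ and follow an $M(D_i)$-probe starting in $Q$. A step to a parent stays in $Q$. A step from a copy $V$ to a child $W_j$ requires $V\notin M(D_i)$. It also requires $W_j\in M(D_i)$, because $W_j$ has no children. So $V$ has index at most $i$, while $j\ge i$. This forces $V=Z_i$ and $j=i$, and then $Y_i,Z_i\in Q$ gives $W_i\in Q$. The probe therefore stays in $Q$.

Thus $\Phi_\prec(J)\subseteq J$. Since $J(D)\subseteq L(D)$ for all $D$, the PID is welldefined by (1) and Theorem 1. The construction needs only logarithmic space, and P is closed under complement. □

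When the test fails, a significant pair can be found in polynomial time. Take $2k$ admissible orders that place each decision as early and as late as possible. By the proof of Theorem 1, two of them have different bases. Sort one into the other using at most $n^2$ exchanges. By Lemma 3 and Proposition 2, an exchange that changes the bases involves a significant pair. Testing a prescribed pair is harder.

**Theorem 4.** *Given a PID, a decision $D$ and a chance variable $A$ incompatible with it, deciding whether $A$ is significant for $D$ is NP-complete.*

*Proof.* By Proposition 2, a certificate is an admissible order with $A$ immediately before $D$ and $A\in I_<(D)$. It can be checked by Theorem 3.

For hardness we adapt the idea of encoding satisfiability by paths with forbidden pairs [Gabow et al., 1976]. Take a CNF formula with $s$ nonempty clauses and $r$ variables. Introduce chance variables $C_0=A,C_1,\dots,C_{s+r}$, and connect them through further chance variables:

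- $C_{j-1}\to W_{j,\ell}\leftarrow C_j$ for each literal $\ell$ in clause $j$.
- $C_{s+i-1}\to Y_\ell\to C_{s+i}$ for each of the two literals $\ell$ of variable $i$.

Add a value node with parents $C_{s+r}$ and $D$. For each literal $\ell$, add a decision $E_\ell$ that observes $Y_\ell$ and has an arc to every $W_{j,\neg\ell}$. Let $A$ and each $W_{j,\ell}$ be observed by a further decision of its own. The variables $C_1,\dots,C_{s+r}$ are never observed, and so succeed all decisions. Besides these placements, the induced order is generated by

$$Y_{\neg\ell}\prec E_{\neg\ell}\prec W_{j,\ell}. \tag{6}$$

Consider an admissible order with $A$ immediately before $D$, and put $O=M_<(D)$. The decision $D$ has no chance descendants and shares no value node. So any other decision linked to $D$ has a descendant in $O$. That decision precedes $A$, and its basis lies in $O\setminus\{A\}$. Since $\partial_O$ fixes the members of $O$, the first entry of $A$ into the basis of $D$ can only come from $C_{s+r}$. Hence $A\in I_<(D)$ if and only if $A\in\partial_O(\{C_{s+r}\})$.

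A probe from $C_{s+r}$ to $A$ must pass from each $C_i$ to $C_{i-1}$. One therefore exists exactly when $O$ contains some $W_{j,\ell}$ for every clause and omits some $Y_\ell$ for every variable.

If such an order exists, choose from each clause a literal with $W_{j,\ell}\in O$. By (6), choosing two opposite literals would put both of their $Y$-variables in $O$. So the chosen literals are consistent, and the formula is satisfiable.

Conversely, given a satisfying assignment, first list $Y_\ell$ and $E_\ell$ for the false literals. Then list $W_{j,\ell}$ for the true literals, then $A$ and $D$, and complete the order admissibly. The resulting set $O$ meets both requirements. □

## 5 CONCLUSION

A PID is welldefined exactly when every decision is preceded by its basis. The bases are computed from the graph and the partial order in polynomial time, without examining any admissible order. They also provide a common optimal strategy, the weakest welldefined relaxation of an ID, and the minimal repairs of an ambiguous PID.

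We have let a realization choose its finite state spaces, as in [van Merwijk et al., 2022]. Sufficiency of the condition holds for any prescribed state spaces, with zero probabilities allowed. Necessity uses the freedom to choose them, through the Fact in Section 3.1. We have not shown that the condition remains necessary when, for example, all variables must be binary.
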